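# Trading Dimension for Curvature in Similarity Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic spaces have infinite ordinal capacity, yet some rankings of the distances among $N$ points require hyperbolic dimension of order $N$. We ask how much of this cost comes from the curvature being constant. Let $D(N,\Lambda)$ be the dimension needed to realize every ranking in some complete, simply connected manifold with sectional curvatures in $[-\Lambda,-1]$. We prove that
$$D(N,\Lambda)\asymp 1+\frac{\log N}{\sqrt\Lambda}$$
uniformly in $N$ and $\Lambda\ge2$. Five dimensions suffice for some $\Lambda=O(\log^2N)$, and no bounded dimension suffices when $\Lambda=o(\log^2N)$. Linear dimension remains necessary up to $\Lambda=1+N^{-1/2}$, and this exponent is sharp. Without pinching, a single negatively curved metric on $\mathbb R^3$ realizes every ranking.

## 1 Introduction

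A nonmetric embedding represents entities by points whose distances are ordered like the measured dissimilarities. Tabaghi, Peng, Milenkovic and Dokmanić [1] study what this order says about a space form. Their *ordinal capacity* is finite for Euclidean and spherical spaces, where it yields lower bounds on dimension. For hyperbolic spaces it is infinite and yields no such bound.

Hierarchical structure in data is a reason to expect negative curvature, but not a reason to expect constant curvature. This leads to our question: *how many dimensions can distance comparisons force on a negatively curved space whose curvature may vary by a factor $\Lambda$?* Our results are the following.

1. We define an ordinal capacity with two centers and bound it by $(1+2^{\sqrt\Lambda})^d$ in dimension $d$. This gives dimension lower bounds in negative curvature.
2. We construct manifolds that match the resulting bound, up to an absolute factor, for all $\Lambda\ge2$ and all rankings. This is the main result.
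3. We describe the transition to constant curvature. For $\Lambda=1+N^{-\gamma}$, the required dimension has order $N^{\min(2\gamma,1)}$.
4. We show that three dimensions suffice when the variation is unrestricted, and that two do not.

The proofs are in the Supplement.

### 1.1 Related Works

Bilu and Linial [2] showed that rankings can require Euclidean dimension $\Omega(N)$. Almendra-Hernández and Martínez-Sandoval [3] realize every strict ranking in $\mathbb R^{N-2}$. The authors of [1] suggest that patterns involving several indices might detect hyperbolic dimension, and our two-center capacity follows that suggestion.

The ranking in which all pairs tie asks for an equilateral set. Chirvasitu [4] bounds the size of such sets in any fixed compact manifold. Answering a question of Guy, Eppstein [5] showed that their size is bounded on complete surfaces of bounded genus, but unbounded over complete metrics on $\mathbb R^3$. We obtain the latter conclusion in negative curvature, and we determine the order of the dimension needed under pinching $\Lambda\ge2$. The adjustment of individual distances by bumps and the $K_{3,3}$ obstruction on surfaces both appear in [5].

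Our metrics build on the warped products of Bishop and O'Neill [6] and on negatively curved solvable groups [7]. The main construction is suggested by the symmetric space $SL_3(\mathbb R)/SO(3)$, whose Tits boundary is the incidence graph of the real projective plane [8]. That space contains flats, so small perturbations can create positive curvature. We need a strictly negatively curved substitute in which the distances can be changed independently by a constant factor. Near constant curvature, we use a spectral argument in the style of Forster [9] and a rank bound of Alon [10].

## 2 The Two-Center Ordinal Capacity

*Preliminaries.* Throughout, $N\ge3$. A *ranking* on $[N]$ is a total preorder $\preceq$ on the unordered pairs. It is *strict* if it has no ties. Distinct points $p_1,\dots,p_N$ *realize* it if
$$d(p_i,p_j)\le d(p_k,p_l)\iff ij\preceq kl .$$
A smooth Riemannian manifold of dimension at least two is *$\Lambda$-pinched* if it is complete, simply connected, and satisfies $-\Lambda\le\sec\le-1$ after rescaling. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

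In hyperbolic space, arbitrarily many mutually distant points can be close to one center. The situation changes when they must be close to two distant centers.

> **Definition 1.** The *two-center ordinal capacity* $K_2(M)$ is the supremum of the integers $n$ for which there are $p,q,x_1,\dots,x_n\in M$ and $t>0$ with
> $$d(p,x_i),\ d(q,x_i)\ \le\ t\ \le\ d(p,q),\ d(x_i,x_j)\qquad(i\ne j).$$

> **Proposition 1.** A $\Lambda$-pinched manifold $M$ of dimension $d$ has $K_2(M)\le(1+2^{\sqrt\Lambda})^d$.

Suppose that the shortest pairs of a ranking are the $2(N-2)$ pairs joining $\{1,2\}$ to the other indices. Any space realizing it has $K_2\ge N-2$. The same holds for a space containing $N$ equidistant points.

## 3 The Pinched Ordinal Dimension

> **Definition 2.** $D(N,\Lambda)$ is the least $d$ such that every ranking on $[N]$ is realized in some $\Lambda$-pinched manifold of dimension at most $d$.

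To bound $D$ from above, we prescribe the distances exactly.

> **Proposition 2.** For every integer $k\ge1$, every metric on $[N]$ with nonzero distances in $[1,1+c]$ embeds isometrically in a $C(1+k^{-1}\log N)^2$-pinched manifold of dimension at most $Ck$. For $k=1$, the dimension is five.

In dimension five, the manifold fibers over a surface. An element of the fiber is a point of a plane together with a line through it. The entities correspond to points on a parabola. Rotating the line is cheap over one part of the surface, and sliding the point along the line is cheap over another. A shortest path from entity $i$ to entity $j$ must therefore use, almost exactly, the line through those two points. Its slope identifies the pair, so a perturbation depending on the slope controls that distance separately from the others.

> **Theorem 1.** For all $N\ge3$ and $\Lambda\ge2$,
> $$D(N,\Lambda)\asymp 1+\frac{\log N}{\sqrt\Lambda}.$$
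> Moreover, $D(N,\Lambda)\le5$ if $\Lambda\ge C\log^2N$. The same statements hold if only strict rankings, or only equilateral sets, are to be realized.

### 3.1 Almost Constant Curvature

> **Theorem 2.** For $N^{-1/2}\le\varepsilon\le1$,
> $$\frac{c\log N}{\varepsilon^2\log(2/\varepsilon)}\le D(N,1+\varepsilon)\le\frac{C\log N}{\varepsilon^2}.$$
> For $0\le\varepsilon\le N^{-1/2}$, we have $D(N,1+\varepsilon)\asymp N$. For fixed $0<\gamma<1/2$, we have $D(N,1+N^{-\gamma})=\Theta_\gamma(N^{2\gamma})$.

### 3.2 Unpinched Curvature

> **Theorem 3.** There is a complete smooth metric on $\mathbb R^3$ with $-1\le\sec<0$ that realizes every ranking on every finite set. Some strict ranking on six points is realized by no complete metric on $\mathbb R^2$.

By Proposition 1, the curvature of this universal metric cannot be bounded away from zero. We do not determine the optimal pinching in dimensions three and four, and the factor $\log(2/\varepsilon)$ in Theorem 2 remains a gap.

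## 4 Consequences for Ordinal Spread Random Variables

The ordinal spread variables of [1] are computed from the rankings of random vertex subsets of a similarity graph. By Theorem 1, every similarity graph on $N$ vertices has exactly the same ordinal spread laws as some point set in a $C\log^2N$-pinched manifold of dimension at most five. This includes graphs sampled from spheres.

This does not conflict with the tests in [1], which assume constant curvature and specified sampling distributions. It shows what is lost without those assumptions. For $d\ge C$ and $\Lambda\ge2$, the smallest ranking that rules out all $\Lambda$-pinched manifolds of dimension at most $d$ has $\exp(\Theta(d\sqrt\Lambda))$ entities. We have not optimized the constants.

## References

[1] P. Tabaghi, J. Peng, O. Milenkovic, I. Dokmanić. Geometry of similarity comparisons. arXiv:2006.09858.

[2] Y. Bilu, N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B* 95, 2005.

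[3] V. H. Almendra-Hernández, L. Martínez-Sandoval. On prescribing total preorders and linear orders to pairwise distances of points in Euclidean space. arXiv:2111.08895.

[4] A. Chirvasitu. (In)equality distance patterns and embeddability into Hilbert spaces. arXiv:2101.01242.

[5] D. Eppstein. Non-Euclidean Erdős–Anning theorems. *SoCG*, 2025. arXiv:2401.06328.

[6] R. L. Bishop, B. O'Neill. Manifolds of negative curvature. *Trans. AMS* 145, 1969.

[7] E. Heintze. On homogeneous manifolds of negative curvature. *Math. Ann.* 211, 1974.

[8] M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[10] N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.* 273, 2003.

[11] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.

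[12] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity* 23, 2007.

---

# SUPPLEMENTARY MATERIALS

## A PROOFS OF THEOREMS AND PROPOSITIONS

**Notation.** We write $\mathcal P$ for the set of pairs in $[N]$. Bivectors carry their Euclidean norms, and multilinear maps carry operator norms. We use the Poincaré–Miranda theorem in the following form.

**(PM)** Let $F:[u,v]^{\mathcal P}\to\mathbb R^{\mathcal P}$ be continuous. Suppose that $F_e(\mathbf a)\le u'$ whenever $a_e=u$, and $F_e(\mathbf a)\ge v'$ whenever $a_e=v$. Then the image of $F$ contains $[u',v']^{\mathcal P}$.

### A.1 Proof of Proposition 1

**Lemma 1.** Let $M^d$ be complete and simply connected with $-b^2\le\sec\le-1$, where $b\ge1$. Let $d(p,q)\ge t>0$, and let $W$ be the set of points within distance $t$ of both $p$ and $q$. There are maps $v:W\to\mathbb R^d$ and $u:W\to\mathbb R$, with $|v|,|u|\le1/2$, such that
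$$\omega(x,y)=\frac{\sinh^2(d(x,y)/2)}{4\sinh^2(t/2)},\qquad \bar\omega(x,y)=|v(x)-v(y)|^2-(u(x)-u(y))^2$$
satisfy $\omega^b\le\bar\omega\le\omega\le1$.

*Proof.* Let $o$ be the midpoint of $p,q$, and write $x=\exp_o(re)\in W$ with $|e|=1$. The CAT$(-1)$ inequality gives $\cosh r\cosh(t/2)\le\cosh t$. Hence $\sinh r\le\sigma:=2\sinh(t/2)$, and so $\omega\le1$. Put
$$v(x)=\frac{\sinh r}{2\sigma}\,e,\qquad u(x)=\frac{\cosh r-1}{2\sigma}.$$

Suppose that $x,y$ have radii $r,r'$ and subtend an angle $\theta$ at $o$. Put $\lambda=\sin^2(\theta/2)$. In curvature $-b^2$, the third side $d_b$ of this hinge satisfies
$$\sinh^2\frac{bd_b}2=(1-\lambda)\sinh^2\frac{b(r-r')}2+\lambda\sinh^2\frac{b(r+r')}2 .$$
Hinge comparison gives $d_1\le d(x,y)\le d_b$. Direct calculation gives $\bar\omega=\sigma^{-2}\sinh^2(d_1/2)$, so $\bar\omega\le\omega$.

The quantity $\sinh^2(bs/2)$ is an increasing concave function of $\sinh^{2b}(s/2)$. Indeed, the derivative of that function is $\sinh(bs)/(\sinh s\,\sinh^{2b-2}(s/2))$, whose logarithmic derivative in $s$ is
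$$b\coth bs-\coth s-(b-1)\coth(s/2)\le0 .$$
Jensen's inequality therefore gives
$$\sinh^{2b}\frac{d_b}2\le(1-\lambda)\sinh^{2b}\frac{|r-r'|}2+\lambda\sinh^{2b}\frac{r+r'}2\le\sigma^{2b-2}\sinh^2\frac{d_1}2 .$$
Thus $\omega^b\le\bar\omega$. ∎

Apply the lemma with $b=\sqrt\Lambda$ to the points in Definition 1. Since $\omega(x_i,x_j)\ge1/4$, the vectors $v(x_i)$ are $2^{-b}$-separated in a ball of radius $1/2$. Comparing volumes gives $n\le(1+2^b)^d$. ∎

### A.2 Proof of Proposition 2

All constants in this proof are independent of $k$ and $N$.

#### A.2.1 The fiber

There is a symmetric bilinear map $B:\mathbb R^k\times\mathbb R^k\to\mathbb R^m$, with $m\le Ck$, such that
$$\tfrac13|x||y|\le|B(x,y)|\le|x||y|. \tag{1}$$
For $k=1$, take $m=1$ and $B(x,y)=xy$. In general, [11, Theorem 2.3] provides a linear map $\mathcal A:\mathbb R^{k\times k}\to\mathbb R^m$, with $m\le Ck$, satisfying $\frac12\|X\|_F^2\le|\mathcal AX|^2\le\frac32\|X\|_F^2$ for all $X$ of rank at most two. Take $B(x,y)=\frac13\mathcal A(xy^\top+yx^\top)$.

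For $0<\mu<1$, let $G=\mathbb R^k\times\mathbb R^k\times\mathbb R^m$ have the group law
$$(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+\mu B(y,x')).$$
The forms $\vartheta_1=dx$, $\vartheta_2=dy$ and $\vartheta_3=dz-\mu B(y,dx)$ are left-invariant. The Lie algebra is the corresponding orthogonal sum $V_1\oplus V_2\oplus V_3$. Its only nontrivial bracket is $[y,x]=\mu B(y,x)$, so $|[n,n']|\le\mu|n||n'|$.

**Lemma 2.** There are absolute constants $\mu\in(0,1)$ and $\varepsilon_0\in(0,1/80)$ with the following property. Let $f_1,f_2$ and $f_3=f_1+f_2$ be smooth functions on a surface $(\Sigma,g_\Sigma)$. Suppose that, for some $A\ge1$ and $0<\eta\le\varepsilon_0$:

1. $-A\le\sec_\Sigma\le-\eta$, and $|\nabla f_\nu|,\|\operatorname{Hess}f_\nu\|\le A$;
2. $\operatorname{Hess}f_\nu+\frac12df_\nu^2\ge\eta g_\Sigma$;
3. $\langle\nabla f_1,\nabla f_2\rangle\ge-\varepsilon_0$, and $\langle\nabla f_\lambda,\nabla f_\nu\rangle\ge\frac1{10}$ for all other $\lambda\le\nu$.

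Then the metric $g_\Sigma+\sum_\nu e^{2f_\nu}|\vartheta_\nu|^2$ on $\Sigma\times G$ has $-CA^2\le\sec\le-\eta$.

*Proof.* Identify $n=n_1+n_2+n_3$ with the vector field $\sum e^{-f_\nu}n_\nu$. This preserves inner products, and it preserves brackets because $f_3=f_1+f_2$. For a field $H$ on $\Sigma$, put $D_Hn=\sum df_\nu(H)n_\nu$. The slices $\Sigma\times\{\mathrm{pt}\}$ are totally geodesic, and Koszul's formula gives
$$\nabla_Hn=0,\qquad\nabla_nH=D_Hn,\qquad\nabla_nn'=\nabla^G_nn'-\sum_\nu\langle n_\nu,n'_\nu\rangle\nabla f_\nu . \tag{2}$$
Consequently $R(H,H')n=0$ and
$$R(H,n)n'=\nabla^G_{D_Hn}n'-\sum_\nu\langle n_\nu,n'_\nu\rangle\big(\nabla_H\nabla f_\nu+df_\nu(H)\nabla f_\nu\big).$$

Let $X=H+n$ and $Y=H'+n'$. Let $\xi_{\lambda\nu}$ be the component of $n\wedge n'$ in $V_\lambda\wedge V_\nu$, and put
$$\Xi_\nu=H\otimes n'_\nu-H'\otimes n_\nu,\qquad w=D_Hn'-D_{H'}n,\qquad\Theta=[n,n']+\mathrm{ad}_n^*n'-\mathrm{ad}_{n'}^*n .$$
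Then $|X\wedge Y|^2=|H\wedge H'|^2+\sum|\Xi_\nu|^2+|n\wedge n'|^2$, and $2\langle\nabla^G_wn',n\rangle=\langle w,\Theta\rangle$. Extend quadratic forms on $T\Sigma$ to $T\Sigma\otimes V_\nu$ using the inner product of $V_\nu$. With the Gauss equation for the fibers, we obtain
$$\begin{aligned}\langle R(X,Y)Y,X\rangle={}&\sec_\Sigma|H\wedge H'|^2-\sum_\nu(\operatorname{Hess}f_\nu+df_\nu^2)(\Xi_\nu,\Xi_\nu)+\langle w,\Theta\rangle\\&+R_G-\sum_{\lambda\le\nu}\langle\nabla f_\lambda,\nabla f_\nu\rangle|\xi_{\lambda\nu}|^2 .\end{aligned}\tag{3}$$
Here $R_G$ is the usual curvature expression of a two-step nilpotent group:
$$R_G=-\tfrac34|[n,n']|^2+\tfrac14|\mathrm{ad}_n^*n'+\mathrm{ad}_{n'}^*n|^2-\langle\mathrm{ad}_n^*n,\mathrm{ad}_{n'}^*n'\rangle .$$
Both $R_G$ and $|\Theta|^2$ are quadratic in $n\wedge n'$. Evaluating them on orthonormal pairs bounds their absolute values by $C\mu^2|n\wedge n'|^2$. The lower curvature bound now follows from (3).

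For the upper bound, use $\langle w,\Theta\rangle\le\frac12|w|^2+\frac12|\Theta|^2$ and $|w|^2=\sum df_\nu^2(\Xi_\nu,\Xi_\nu)$. Put $\Phi=R_G+\frac12|\Theta|^2$. By the hypotheses, it suffices to show that for orthonormal $n,n'$,
$$\Phi-\tfrac1{10}E^2\le-2\varepsilon_0,\qquad\text{where }E=\sqrt{1-|\xi_{12}|^2}. \tag{4}$$

If $E=0$, then $n\wedge n'$ is a decomposable element of $V_1\wedge V_2$. Its plane is therefore spanned by unit vectors $x\in V_1$ and $y\in V_2$. The adjoint terms vanish, and (1) gives
$$\Phi=-\tfrac14|[x,y]|^2\le-\mu^2/36 .$$

Any pair $n,n'$ lies in a sum of subspaces of $V_1,V_2,V_3$, each of dimension at most two. By compactness in these bounded dimensions, a pair with small $E$ is uniformly close to an orthonormal pair with $E=0$. Since $\Phi$ is $C\mu^2$-Lipschitz on pairs of unit vectors, there is an absolute $E_0>0$, independent of $\mu$, such that $E\le E_0$ implies $\Phi\le-\mu^2/40$.

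If $E>E_0$, the left side of (4) is at most $C\mu^2-E_0^2/10$. Fix $\mu$ so small that this too is at most $-\mu^2/40$. Then (4) holds with $\varepsilon_0=\mu^2/80$. ∎

#### A.2.2 The base

Lemma 2 permits a slightly obtuse angle between $\nabla f_1$ and $\nabla f_2$. We need this for part (c) below.

**Lemma 3.** On the hyperbolic plane $(\mathbb H^2,g_0)$ there are smooth functions $h_1,h_2,h_3=h_1+h_2$, and points $P,Q$ with $0<d(P,Q)\le1/4$, such that:

- **(a)** The gradients and Hessians are bounded, and $\operatorname{Hess}h_\nu+C\,dh_\nu^2\ge c\,g_0$.
- **(b)** $\langle\nabla h_1,\nabla h_2\rangle\ge-\varepsilon_0/2$, and $\langle\nabla h_\lambda,\nabla h_\nu\rangle\ge4/25$ for all other $\lambda\le\nu$.
- **(c)** $Q$ is the unique point of $Z=\{h_1\le0\}$ nearest to $P$, and $h_1(Q)=h_2(P)=0$. Apart from these two zeros, $h_1$ and $h_2$ are positive on $[P,Q]$.

*Proof.* Use the strip model $g_0=(d\tau^2+d\theta^2)/\cos^2\theta$, with $|\theta|<\pi/2$. Put $s=\sqrt{1+\varepsilon_0/2}<6/5$ and
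$$h^\sigma=\tau-\log\cos\theta+\sigma\theta,\qquad h_1=h^s,\quad h_2=h^{-s},\quad h_3=2h^0 .$$
In the orthonormal frame $(\cos\theta\,\partial_\tau,\cos\theta\,\partial_\theta)$, the gradient and Hessian of $h^\sigma$ are polynomials in $\sin\theta$ and $\cos\theta$. The gradient is $(\cos\theta,u)$, where $u=\sin\theta+\sigma\cos\theta$. On the perpendicular vector $(-u,\cos\theta)$, the Hessian takes the value
$$\cos^2\theta+u\sin\theta\,(\cos^2\theta+u^2).$$

For $|\sigma|\le s$, this value is positive on the closed interval $|\theta|\le\pi/2$. This is clear if $u\sin\theta\ge0$. Otherwise $|u|+|\sin\theta|=|\sigma|\cos\theta$, and the value is at least $\cos^2\theta\,(1-s^2(1+s^2)/4)>0$. Compactness of the interval gives (a).

Next,
$$\langle\nabla h_1,\nabla h_2\rangle=1-s^2\cos^2\theta,\qquad\langle\nabla h^{\pm s},\nabla h_3\rangle=2\pm s\sin2\theta\ge\tfrac45,\qquad|\nabla h_3|=2 .$$
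In particular $|\nabla h_1|,|\nabla h_2|\ge2/5$, and (b) follows.

By (a), $e^{Ch_1}$ is convex, so $Z$ is convex. Let $Q=(0,0)$, and follow the outward normal geodesic of $Z$ from $Q$. Initially $h_1$ increases, and $h_2$ decreases because $1-s^2<0$. Choose $P$ on this geodesic close to $Q$. Add the same constant to $h_2$ and $h_3$ so that $h_2(P)=0$. This gives (c). ∎

Let $U$ be a closed disc about the midpoint of $[P,Q]$ on which $h_1,h_2>0$. Fix $\kappa>0$ such that:

- $h_1\ge5\kappa$ on $[P,R]$ for every $R\in U\cap[P,Q]$;
- $h_2\ge5\kappa$ on $U$, and on $[R,Q]$ for every such $R$.

Then $h_3\ge5\kappa$ on $[P,Q]$. Let $\beta:\mathbb H^2\to[0,1]$ be smooth, supported in $U$, and positive at its center. For $a\le0$, put
$$g_a=e^{2a\beta}g_0,\qquad\ell(a)=\operatorname{dist}_{g_a}(P,Z).$$
The segment $[P,Q]$ shows that $\ell(a)<\ell(0)$ when $a<0$.

#### A.2.3 The metric

We will choose, in this order, a small $a_0>0$, a small $\delta\in(0,\kappa]$, and a large $L_0$. Set
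$$L=\max\Big(L_0,\frac{3\log N}{\delta k}\Big),\qquad\rho=e^{-\delta L}.$$
Choose $x_1,\dots,x_N$ successively in the unit ball of $\mathbb R^k$, with $x_i$ at distance more than $\rho$ from every $x_j+x_l-x_r$ with $j,l,r<i$. This is possible by volume, since $N^3\rho^k\le1$. The $x_i$ are then $\rho$-separated, and the midpoints $y_{ij}=(x_i+x_j)/2$, for $ij\in\mathcal P$, are $\rho/2$-separated.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. For $\mathbf a\in[-a_0,0]^{\mathcal P}$, define
$$\chi(y)=\sum_{ij\in\mathcal P}a_{ij}\,\psi(|y-y_{ij}|/\rho),\qquad \mathbf g_{\mathbf a}=L^2e^{2\beta\chi(y)}g_0+\sum_{\nu=1}^3e^{2Lh_\nu}|\vartheta_\nu|^2 .$$
This is a metric on $\mathbb H^2\times G\cong\mathbb R^{2+2k+m}$. It is complete: a curve of finite length has bounded base projection, so its projection to $G$ has finite length in a left-invariant metric.

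**Lemma 4.** The metric $\mathbf g_{\mathbf a}$ satisfies $-C\le\sec\le-1/(4L^2)$.

*Proof.* First replace $\chi$ by a constant $a\in[-a_0,0]$, and call the resulting metric $\bar{\mathbf g}$. Apply Lemma 2 with $g_\Sigma=L^2g_a$ and $f_\nu=Lh_\nu$. The inner products of the gradients do not depend on $L$. For small $a_0$ and large $L$, Lemma 3 gives hypothesis 3, the required absolute bounds, and
$$\operatorname{Hess}f_\nu+\tfrac12df_\nu^2\ge(c/L)\,g_\Sigma,\qquad\sec_\Sigma\le-1/(2L^2).$$
Thus $\bar{\mathbf g}$ has $-C\le\sec\le-1/(2L^2)$.

Outside $U\times G$, the two metrics agree. At a point of $U\times G$, take $a$ to be the value of $\chi$ there. The difference
$$T=\mathbf g_{\mathbf a}-\bar{\mathbf g}=(e^{2\beta(\chi-a)}-1)\,g_\Sigma$$
vanishes at that point. We measure its derivatives using $\bar{\mathbf g}$. By (2), $\nabla g_\Sigma$ is bounded, and
$$|d\chi|+\|\operatorname{Hess}\chi\|\le C\big(\rho^{-1}e^{-Lh_2}+\rho^{-2}e^{-2Lh_2}\big)\le Ce^{-4\kappa L}.$$
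Since $d\beta$ is also bounded, $\|\nabla T\|+\|\nabla^2T\|\le Ce^{-4\kappa L}$ at the point.

The difference $S$ of the two connections satisfies
$$2\mathbf g_{\mathbf a}(S_XY,W)=\nabla_XT(Y,W)+\nabla_YT(X,W)-\nabla_WT(X,Y).$$
The curvature tensors differ by $(\nabla_XS)_Y-(\nabla_YS)_X+[S_X,S_Y]$. These formulas involve no traces, so the sectional curvatures differ by at most $Ce^{-4\kappa L}$, with $C$ independent of dimension. This is less than $1/(4L^2)$ when $L_0$ is large. ∎

#### A.2.4 The distances

Put $z_i=\frac\mu2B(x_i,x_i)$ and $p_i=(P;x_i,0,z_i)$. Since $B$ is symmetric,
$$z_j-z_i=\mu B(y_{ij},x_j-x_i). \tag{5}$$

**Lemma 5.** In the metric $\mathbf g_{\mathbf a}$,
$$2L(\ell(a_{ij})-5\delta)\le d(p_i,p_j)\le2L\ell(a_{ij})+4 .$$

*Proof.* For the upper bound, follow this path.

1. Over $P$, move $y$ from $0$ to $y_{ij}$. This costs at most $1$, because $h_2(P)=0$.
2. Move in the base to $Z$, at cost $L\ell(a_{ij})$.
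3. Move $(x,z)$ linearly from $(x_i,z_i)$ to $(x_j,z_j)$. By (5), $\vartheta_3$ vanishes along this move, so it costs at most $2$.
4. Return to $P$ in the base, and move $y$ back to $0$.

For the lower bound, consider a minimizing geodesic from $p_i$ to $p_j$. Its length is at most $L$ if $L_0\ge8$. If $h_1>2\delta$ along all of it, then $\rho\le\int|dx|\le Le^{-2\delta L}$, which is false for large $L_0$. So it has a point where $h_1\le2\delta$. Since $|\nabla h_1|\ge2/5$, the projection of this point is within hyperbolic distance $5\delta$ of $Z$.

Split the base curve at this point into two curves starting at $P$. Each has hyperbolic length at least $\ell(0)-5\delta$, and their total length is at most $e^{a_0}(2\ell(0)+4/L)$. By Arzelà–Ascoli and the uniqueness of $Q$, any such curves, parametrized at constant speed, converge uniformly to $[P,Q]$ as $a_0,\delta,1/L\to0$. This statement concerns only curves in $\mathbb H^2$, so it is uniform in $k$, $N$ and $\mathbf a$.

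Let $J$ be the time interval between the first and last visits of the base curve to $U$. For sufficiently small $a_0,\delta,1/L_0$, the choice of $\kappa$ gives:

- $h_2\ge4\kappa$ on $J$, and $h_1\ge4\kappa$ off $J$;
- $h_3\ge4\kappa$ and $h_1,h_2\ge-\kappa$ throughout.

As the geodesic has length at most $L$, it follows that
$$\int_J|dy|,\ \int_{J^c}|dx|,\ \int|\vartheta_3|\ \le Le^{-4\kappa L},\qquad\int|dx|,\ \int|dy|\ \le Le^{\kappa L}.$$

Let $y^*$ be the value of $y$ at any time in $J$. By (5),
$$\mu B(y_{ij}-y^*,x_j-x_i)=\int\vartheta_3+\mu\int B(y-y^*,dx).$$
Splitting the last integral over $J$ and $J^c$ bounds the right side by $3L^2e^{-3\kappa L}$. Hence (1) gives
$$|y^*-y_{ij}|\le\frac{9L^2e^{-3\kappa L}}{\mu\rho}\le\frac\rho8$$
for large $L_0$, because $\rho^2\ge e^{-2\kappa L}$.

Thus $\chi(y)=a_{ij}$ whenever the geodesic lies over $U$. Its base motion is therefore measured everywhere by $L^2g_{a_{ij}}$. Since $g_{a_{ij}}\le g_0$, each half has length at least $L(\ell(a_{ij})-5\delta)$. ∎

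With $a_0$ fixed, put $\Delta=\ell(0)-\ell(-a_0)>0$, and require also that $5\delta$ and $2/L_0$ be at most $\Delta/3$. The distances depend continuously on $\mathbf a$, since $\mathbf g_{\mathbf a}$ and $\mathbf g_{\mathbf a'}$ are $e^{\|\mathbf a-\mathbf a'\|_\infty}$-bi-Lipschitz. By Lemma 5 and (PM), the numbers $d(p_i,p_j)/(2L)$ can be prescribed independently in
$$[\ell(0)-2\Delta/3,\ \ell(0)-\Delta/3].$$
This interval does not depend on $k$ or $N$. By Lemma 4, the pinching is at most $CL^2$. Rescaling proves Proposition 2. ∎

### A.3 Proof of Theorem 1

Proposition 1 and the examples following it give $d\ge\log(N-2)/\log(1+2^{\sqrt\Lambda})$, both for a strict ranking and for an equilateral set. Together with $d\ge2$, this is the lower bound.

Let $C_1$ be the pinching constant in Proposition 2. If $\Lambda\ge4C_1$, take
$$k=\big\lceil2\sqrt{C_1/\Lambda}\,\log N\big\rceil .$$
Then $C_1(1+k^{-1}\log N)^2\le\Lambda$. Every ranking is induced by a metric with distances in $[1,1+c]$, so $D(N,\Lambda)\le Ck$. If $\Lambda\ge4C_1\log^2N$, then $k=1$ and the dimension is five. For $2\le\Lambda<4C_1$, use the bound $D(N,2)\le C\log N$, which is proved independently in A.4.1. ∎

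### A.4 Proof of Theorem 2

#### A.4.1 Upper bounds

Let $u_1,\dots,u_N\in T_o\mathbb H^d$ be unit vectors with $|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$, and put $p_i=\exp_o(u_i)$. Then
$$\cosh d(p_i,p_j)=\cosh^21-\langle u_i,u_j\rangle\sinh^21 .$$
When $d=N$, sufficiently small inner products can be prescribed freely. Hence $D(N,1)\le N$.

In any dimension, the distances equal $\ell+O(\delta)$, where $\cosh\ell=\cosh^21$. Let $m_{ij}$ be the midpoint of $[p_i,p_j]$. When $\delta=0$, it lies on no other segment $[p_k,p_l]$. Any two segments involve at most four of the vectors. By compactness, there is therefore an absolute $\rho\in(0,\ell/2)$ such that, for small $\delta$, each $m_{ij}$ is at distance at least $3\rho$ from all other segments.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and is supported in $[0,\rho]$. For $\mathbf a\in[-s,s]^{\mathcal P}$, multiply the hyperbolic metric by $e^{2\phi}$, where
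$$\phi=\sum_{ij\in\mathcal P}a_{ij}\psi(d(m_{ij},\cdot)).$$
The supports are disjoint, so $|\phi|,|\nabla\phi|,\|\operatorname{Hess}\phi\|\le Cs$. On a plane with hyperbolic orthonormal basis $e_1,e_2$, the new curvature is
$$e^{-2\phi}\Big(-1-|\nabla\phi|^2+\sum_{r=1}^2\big((e_r\phi)^2-\operatorname{Hess}\phi(e_r,e_r)\big)\Big)=-1+O(s).$$
Thus the new metric is $(1+\varepsilon)$-pinched for $s=c\varepsilon$.

A new minimizing geodesic from $p_i$ to $p_j$ has hyperbolic length at most $e^{2s}d(p_i,p_j)$. By CAT$(0)$ comparison, it stays within $C\sqrt s$ of the old segment. Projection to that segment does not increase hyperbolic length, and it changes $\phi$ by at most $Cs^{3/2}$. The new distance therefore equals the new length of the old segment, up to $O(s^{3/2})$. That is, it equals
$$\ell+Ia_{ij}+O(s^{3/2}+\delta),\qquad I=2\int_0^\infty\psi .$$
If $c$ and $\delta/s$ are small absolute constants, the error is at most $Is/2$. By (PM), every ranking is then realized in dimension $d$.

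Random sign vectors provide the $u_i$ with $d\le C\delta^{-2}\log N$. For $\varepsilon=N^{-\gamma}$, use instead the following vectors, as in [12]. Take $r=\lceil1/\gamma\rceil$ and a prime $p\in[r/\delta,2r/\delta]$. The normalized indicator vectors of the graphs of polynomials of degree at most $r$ over $\mathbb F_p$ have inner products in $[0,r/p]$. There are $p^{r+1}\ge N$ of them, in dimension $p^2=O_\gamma(N^{2\gamma})$.

#### A.4.2 Lower bounds

We use Alon's theorem [10]: if a real $n\times n$ matrix has unit diagonal and off-diagonal entries of modulus at most $\theta$, where $n^{-1/2}\le\theta<1/2$, then its rank is at least $c\log n/(\theta^2\log(1/\theta))$.

Let $N^{-1/2}\le\varepsilon\le1$. For $\varepsilon\ge1/60$, Proposition 1 gives the claim, so assume $\varepsilon<1/60$. Let $n$ be the largest power of two with $2n+2\le N$, so that $n\ge N/6$. Let $H$ be the tensor product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its row and column sums vanish, and $\|H\|=\sqrt{2n}$.

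Label $2n+2$ of the entities $p,q,x_1,\dots,x_n,y_1,\dots,y_n$. Choose a strict ranking consisting of three blocks, in increasing order:

1. the pairs joining $p$ or $q$ to an $x_i$ or a $y_i$, and the pairs $x_iy_j$ with $H_{ij}=-1$;
2. the pairs $x_ix_j$;
3. all other pairs.

Suppose it is realized in a $(1+\varepsilon)$-pinched $d$-manifold. Apply Lemma 1 with $b=\sqrt{1+\varepsilon}$ and $t=\min_{i\ne j}d(x_i,x_j)$. We have
$$0\le\omega-\bar\omega\le\omega-\omega^b\le b-1\le\varepsilon/2 .$$
On the second block, $\omega$ has minimum $1/4$. Write its maximum as $1/4+\Delta$. Then
$$\frac{\Delta n^2}2\le\sum_{i,j}H_{ij}\,\omega(x_i,y_j)\le\frac{\varepsilon n^2}4+\sum_{i,j}H_{ij}\,\bar\omega(x_i,y_j).$$
Because the row and column sums vanish, the last sum equals
$$-2\sum_{i,j}H_{ij}\big(\langle v(x_i),v(y_j)\rangle-u(x_i)u(y_j)\big),$$
which is at most $n\|H\|$. Hence $\Delta\le\varepsilon/2+2\sqrt{2/n}$.

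The matrix $(1-4\bar\omega(x_i,x_j))$ has unit diagonal and rank at most $d+3$. Its off-diagonal entries have modulus at most $2\varepsilon+8\sqrt{2/n}\le30\varepsilon$. Alon's theorem with $\theta=30\varepsilon$ gives the stated lower bound.

Substituting $\varepsilon=N^{-\gamma}$ gives $d\ge cN^{2\gamma}$ for $0<\gamma\le1/2$. The range $\varepsilon<N^{-1/2}$ follows because $D$ is nonincreasing in $\Lambda$. ∎

### A.5 Proof of Theorem 3

In this proof, constants may depend on $N$.

#### A.5.1 Convex functions with prescribed pairwise minima

Let $\lambda_j(z)=4^j(z-j+\frac12)$. For $j<m$,
$$\lambda_m(m)>|\lambda_j(m)|,\qquad\lambda_m(j)<-|\lambda_j(j)|. \tag{6}$$
For $i<j$, put $z_{ij}=z_{ji}=j+i\eta$, and define the affine functions
$$\ell_{ij}(z)=-\ell_{ji}(z)=\lambda_j(z)+(z-z_{ij})^2-(z-j)^2 .$$
For small $\eta>0$ and distinct $i,j,m$, we have $\ell_{ij}(z_{ij})>\ell_{im}(z_{ij})$. If $j,m<i$, the difference is $(z_{ij}-z_{im})^2$. In all other cases, (6) gives strict inequality already at $\eta=0$.

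Scale all the $\ell_{ij}$ by one positive factor so that their slopes lie in $[-\frac12,\frac12]$. For $\mathbf a\in[-\sigma,\sigma]^{\mathcal P}$, let $q_i$ be the convolution of $\max_{j\ne i}(\ell_{ij}+a_{ij})$ with a fixed even, nonnegative mollifier. Then $q_i$ is smooth and convex, $|q_i'|\le\frac12$, and $q_i\ge\ell_{ij}+a_{ij}$. If $\sigma$ and the support of the mollifier are small, equality holds at $z_{ij}$. Therefore
$$\min(q_i+q_j)=(q_i+q_j)(z_{ij})=2a_{ij}. \tag{7}$$

#### A.5.2 Realizing one ranking

The unit-speed plane curve
$$c_i(z)=\Big(\int_0^z\sqrt{1-q_i'^2},\ -q_i(z)\Big)$$
is a concave graph with bounded slope. Its curvature $\kappa_i=q_i''/\sqrt{1-q_i'^2}$ is bounded and nonnegative. In normal coordinates, the region $E_i$ above it has the metric $dt^2+(1+t\kappa_i(z))^2dz^2$, with $t\ge0$.

For large $L$, let $(t_i,z_i)$ be the normal coordinates of the Cartesian point $(0,L)$. Its distance from $c_i(z)$ is at least $L+q_i(z)$. The segment joining it to $c_i(z_{ij})$ lies in $E_i$ and has length $L+q_i(z_{ij})+O(1/L)$.

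Let $(F,g_F)$ be the plane of curvature $-b^2$, with $b\ge1$, and let $r$ be the distance from a point $o$. Draw $N$ equally spaced rays from $o$. The perpendiculars to these rays at distance $R/b$ cut off disjoint closed half-planes $F_i$, if $R=R(N)$ is large. Put $s_i=\operatorname{dist}(\cdot,F\setminus F_i)$. Fix a smooth convex function $\zeta$ with $\zeta(u)=0$ for $u\le\frac12$ and $\zeta(u)=u-1$ for $u\ge\frac32$. On $F\times\mathbb R$, set
$$g=g_F+f^2dz^2,\qquad f=1+\frac{\cosh r}b+\frac1b\sum_i\kappa_i(z)\zeta(bs_i).$$
The metric is complete because $f\ge1$.

In an orthonormal coframe extended by $f\,dz$, the additional connection forms are $f_1\,dz$ and $f_2\,dz$, where subscripts denote derivatives along $F$. The structure equations show that the curvature operator is block diagonal, with blocks $-b^2$ and $-f^{-1}\operatorname{Hess}_Ff$.

The Hessian of $\cosh r$ has eigenvalues in $[\cosh r,\,b\cosh r]$. The Hessian of $b^{-1}\zeta(bs_i)$ has eigenvalues $b\zeta''$ and $b\zeta'\tanh(bs_i)$, which lie in $[0,Cb]$. Hence, for large $b$,
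$$0<\operatorname{Hess}_Ff\le b^2f\,g_F, \tag{8}$$
and so $-b^2\le\sec<0$.

The map $(t,z)=(s_i-1/b,\,z)$ from the region $\{s_i\ge1/b\}$ to $E_i$ does not increase lengths, since $f\ge1+t\kappa_i$ there. Let $p_i$ be the preimage of $(t_i,z_i)$ over the $i$-th ray. Suppose that a path from $p_i$ to $p_j$ first leaves the $i$-th region at height $z'$ and last enters the $j$-th at height $z''$. By (7) and $|q_j'|\le1$, its length is at least
$$2L+q_i(z')+|z'-z''|+q_j(z'')\ge2L+2a_{ij}.$$

Conversely, lift the two straight segments to the surfaces over the $i$-th and $j$-th rays, and join them through $o$ at height $z_{ij}$. On the lifts, $f=1+t\kappa_i+O_L(1/b)$, and likewise for $j$. Thus
$$0\le d(p_i,p_j)-2L-2a_{ij}\le O(1/L)+O_L(1/b).$$
Choose $L$, and then $b$, so that the right side is less than $\sigma$ for all $\mathbf a$.

The point $p_i$ depends continuously on $\mathbf a$, because it is determined by the unique point of $c_i$ nearest to $(0,L)$. The metric also depends continuously on $\mathbf a$, and minimizing paths stay in a fixed compact set. The distances are therefore continuous in $\mathbf a$, and (PM) realizes every ranking on $[N]$.

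#### A.5.3 One manifold for all rankings

Rescale each example, and its coordinate $z$, so that $b=1$. In any metric $g_F+f^2dz^2$, clamping $z$ to a closed interval $I$ does not increase lengths. Distances within the slab $F\times I$ therefore depend only on the values of $f$ on that slab.

There are countably many rankings. Translate their realizations into a locally finite family of disjoint closed slabs. Combine the functions $f$ by a partition of unity in $z$ that leaves each one unchanged on its own slab. This preserves (8) and $f\ge1$. The resulting metric on $\mathbb R^3$ is complete, has $-1\le\sec<0$, and realizes every ranking.

#### A.5.4 Surfaces

Split six entities into two triples, and take a strict ranking whose nine shortest pairs are those between the triples. Suppose that a complete metric on $\mathbb R^2$ realizes it. Minimizing geodesics for those nine pairs give a continuous map of $K_{3,3}$ into the plane. By the van Kampen–Hanani–Tutte theorem, two edges without a common endpoint meet. Call them $[x,y]$ and $[x',y']$, with $x,x'$ in the same triple. The triangle inequality at a common point gives
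$$d(x,x')+d(y,y')\le d(x,y)+d(x',y'),$$
which contradicts the ranking. ∎
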